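\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\Dcor}{\mathtt{Dcor}_n}
\newcommand{\Dcov}{\mathtt{Dcov}_n}
\newcommand{\MDcor}{\mathtt{MDcor}_n}
\newcommand{\ADcor}{\mathtt{ADcor}_n}
\newcommand{\Xn}{\mathbf X}
\newcommand{\Yn}{\mathbf Y}
\newcommand{\Un}{\mathbf U}
\newcommand{\Vn}{\mathbf V}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Consistency of Maximum and Average Distance Correlations\\ via Sign Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main consistency theorem of Shen and Dong. It states that, in the absence of marginal dependence, the average distance correlation tends to zero in any dimensions $p,q$, and the maximum does so when $pq=o(\sqrt n e^n)$. We prove the first assertion in full, by a short symmetry argument that needs no moments. The second assertion is false as stated, so we prove a corrected version. The maximum tends to zero for arbitrary distributions when $pq=o(n^2)$. It also does so when $\log(pq)=o(n)$, provided one of the two vectors is uniformly sub-exponential or has a fixed integrable law. Neither rate can be improved. The consistency proof uses no limiting null distribution and no chi-square approximation.
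\end{abstract}

\noindent\textbf{Keywords:} unbiased distance correlation, symmetrization, high-dimensional consistency

\section{Introduction}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, where the dimensions and the law may vary with $n$. Let $\delta(X,Y)$ count the pairs $(s,t)$ for which the coordinates $X^s$ and $Y^t$ are dependent. A test for marginal dependence decides between
\begin{align*}
&H_0:\delta(X,Y)=0,\\
&H_A:\delta(X,Y)>0.
\end{align*}
Shen and Dong \cite{SD} use the maximum and the average of the $pq$ marginal distance correlations \cite{SRB,SR} for this purpose. Their Theorem~1 says that under $H_0$, assuming finite moments, the average tends to zero for any $pq$ and the maximum tends to zero when $pq=o(\sqrt n e^n)$. Their argument for the maximum relies on a chi-square tail bound \cite{SPV}, which in turn rests on the limiting null distribution. Related uniform bounds are known in feature screening \cite{LZZ}.

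In this paper, we derive consistency from one observation: distance correlation is an average of terms that change sign when two observations of one variable are exchanged. This proves the assertion about the average at full strength. The assertion about the maximum cannot be proved at full strength, because it fails for independent coin tosses. We replace it by growth conditions that we show to be optimal. The theorems are proved in the appendix, where Section~\ref{sec:sharp} serves only to establish optimality.

\section{Background}

This section fixes notation and reviews the earlier results closest to ours. Throughout, $n\ge4$, and convergence is in probability unless stated otherwise.

\subsection*{Distance Correlation}

Let $\Un=(u_i)$ and $\Vn=(v_i)$ be paired real samples of size $n$. As in \cite{SD}, we consider the Euclidean distance $d(u,u')=|u-u'|$ and the Gaussian kernel, the latter in the form $d(u,u')=1-e^{-\gamma(u-u')^2}$ with $\gamma>0$ fixed. Put $D_{ij}=d(u_i,u_j)$ and $R_i=\sum_jD_{ij}$. The matrix $\mathbf C^{\Un}$ has zero diagonal and off-diagonal entries
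\[
\mathbf C^{\Un}_{ij}=D_{ij}-\frac{R_i+R_j}{n-2}+\frac{\sum_kR_k}{(n-1)(n-2)}.
\]
Summing over $j\ne i$ shows that its row sums vanish. The unbiased statistics of \cite{SR} are
\[
\Dcov(\Un,\Vn)=\frac{\operatorname{trace}(\mathbf C^{\Un}\mathbf C^{\Vn})}{n(n-3)},\qquad
\Dcor(\Un,\Vn)=\frac{\Dcov(\Un,\Vn)}{\sqrt{\Dcov(\Un,\Un)\,\Dcov(\Vn,\Vn)}},
\]
with $\Dcor=0$ if the denominator vanishes.

\subsection*{Theoretical Property}

We quote one classical fact \cite{SRB,SR}. If $(U,V)$ has a fixed dependent law with finite second moments, then the Euclidean $\Dcor(\Un,\Vn)$ converges to a positive constant. This fact is not used in Theorem~\ref{thm1}.

\subsection*{Difference from Earlier Proofs}

Li, Zhong and Zhu \cite{LZZ} treat the biased statistic by splitting its numerator and denominators into moment terms and truncating each. Their bound covers $\log p=o(n^{1/3})$ when both sides have sub-Gaussian tails, and $\log p=o(n)$ when both are bounded. It also applies to dependent pairs, which our tail bound does not.

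The order $n^{-2}$ of the null variance is known. It follows from exact permutation moments, which go back to Mantel \cite{Mantel}; see also \cite{BE,Zhang}. Those formulas would also give the assertion about the average and part (a) of Theorem~\ref{thm1}. We avoid computing them.

Our ingredients are also known. The four-point contrast below and its bound \eqref{eq:env} appear in the work of Lyons \cite{Lyons} and Janson \cite{Janson}; see also \cite{BD}. Averaging over disjoint blocks is due to Hoeffding \cite{Hoeffding}, and the exponential inequality for symmetric summands is as in de la Pe\~na \cite{dlP}. The closest method is that of Kim, Balakrishnan and Wasserman \cite{KBW}, who use kernel symmetries and Hoeffding's averaging to bound variances and tails of permuted U-statistics. Here we normalize before symmetrizing. The denominators are unchanged by permutations, so we can bound the correlation itself and assume nothing about one of the two variables.

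\section{Main Results}

\subsection{Maximum and Average Distance Correlations}

Write $\Xn^s$ and $\Yn^t$ for the samples of $X^s$ and $Y^t$. The statistics of \cite{SD} are
\[
\MDcor=\max_{s,t}\Dcor(\Xn^s,\Yn^t),\qquad
\ADcor=\frac1{pq}\sum_{s,t}\Dcor(\Xn^s,\Yn^t).
\]
For an ordered quadruple $I=(i,j,k,l)$ of distinct indices, define the contrast
\[
h_I(\Un)=d(u_i,u_k)-d(u_i,u_l)-d(u_j,u_k)+d(u_j,u_l).
\]
Lemma~\ref{lem:cos} shows that $\Dcor(\Un,\Vn)$ is the cosine of the angle between the arrays $h(\Un)$ and $h(\Vn)$.

For an integrable variable $U$, let $w(u)=|u-\EE U|$ in the Euclidean case, and let $w\equiv1$ for the Gaussian kernel. With $w_i=w(u_i)$, the triangle inequality in the first case and $0\le d\le1$ in the second give
\begin{equation}\label{eq:env}
|h_I|\le2\min(w_i+w_j,\;w_k+w_l).
\end{equation}
Hence the distance variance $\sigma^2=\frac14\EE h_I^2$ is at most $4(\EE w_1)^2<\infty$.

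\subsection{Consistency for Testing Marginal Dependence}

We first show that the condition $pq=o(\sqrt n e^n)$ has to be changed. Take $q=1$ and $p=n2^n$, which satisfy it, and let all coordinates be independent Bernoulli$(1/2)$ variables. Some $\Xn^s$ equals $\Yn^1$ with probability $1-(1-2^{-n})^p\ge1-e^{-n}$. With probability tending to one, $\Yn^1$ contains at least two zeros and two ones, so that $h(\Yn^1)\neq0$. Therefore
\[
\PP(\MDcor=1)\to1,\qquad\text{although }\delta(X,Y)=0.
\]
The stated rate arises in \cite{SD} because $\epsilon$ is dropped from the exponent of $e^{-(n\epsilon+1)/2}$. Keeping it suggests the rate $\log(pq)=o(n)$. Even that rate fails under finite moments alone, by Theorem~\ref{thm2}(c), which motivates the following condition.

\begin{definition}
The vector $X$ is uniformly sub-exponential if there is a constant $L$, independent of $n$, such that every coordinate $U$ of $X$ satisfies $\sigma>0$ and $\EE\exp\{w(U)/(L\sigma)\}\le2$.
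\end{definition}

For the Euclidean distance, this holds for normal, uniform or exponential coordinates with any locations and scales. For the Gaussian kernel, it only asks that the distance variances stay away from zero. Dependence among the coordinates is unrestricted.

\begin{theorem}\label{thm1}
Suppose $\delta(X,Y)=0$. For all $p,q$ and all distributions,
\[
\EE(\ADcor^2)\le64/n^2,
\]
so $\ADcor\to0$ in mean square and almost surely. Moreover, $\MDcor\to0$ in each of the following cases:
\begin{itemize}
\item[(a)] $pq=o(n^2)$;
\item[(b)] $\log(pq)=o(n)$, and $X$ has a fixed dimension and a fixed law with finite first moments;
\item[(c)] $\log(pq)=o(n)$, and $X$ is uniformly sub-exponential.
\end{itemize}
\end{theorem}

No condition is placed on the law of $Y$, and the roles of $X$ and $Y$ may be exchanged. Thus (b) covers a fixed response tested against $e^{o(n)}$ arbitrary features.

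The behavior under the alternative follows at once. Each dependent pair contributes at most $1$ in absolute value to the sum defining $\ADcor$, so \eqref{eq:second} and Minkowski's inequality give
\[
\{\EE(\ADcor^2)\}^{1/2}\le\frac{\delta(X,Y)}{pq}+\frac8n.
\]
The average therefore also vanishes when $\delta(X,Y)=o(pq)$. By the classical fact above, a single pair with a fixed dependent law and finite second moments keeps the Euclidean maximum above a positive constant, with probability tending to one, whatever $pq$ is.

\subsection{Optimality of the Conditions}

Large spurious correlations are familiar for Pearson's coefficient \cite{FL,CJ}. The next theorem shows that they limit distance correlation to the rates in Theorem~\ref{thm1}, and that the exponential moment cannot be dropped.

\begin{theorem}\label{thm2}
Use the Euclidean distance, and let all $p+q$ coordinates be independent.
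\begin{itemize}
\item[(a)] If every coordinate is Bernoulli$(2/n)$ and $pq\ne o(n^2)$, then $\MDcor\not\to0$.
\item[(b)] Let the coordinates of $X$ have law $F$ and those of $Y$ have law $G$, both fixed and of finite positive variance. If $\log(pq)\ne o(n)$, then $\MDcor\not\to0$.
\item[(c)] Let every coordinate be distributed as a fixed $U$ with $\EE U^2<\infty$ and $\EE e^{\theta|U|}=\infty$ for all $\theta>0$. Then $\MDcor\not\to0$ for some $p=q$ with $\log(pq)=o(n)$.
\end{itemize}
\end{theorem}

By (b), no moment assumption can restore the rate stated in \cite{SD}. Part (c) includes the lognormal law, which has moments of every order. Theorems~\ref{thm1}(c) and~\ref{thm2}(b) together give an exact threshold.

\begin{corollary}
Let all coordinates be independent copies of a fixed nonconstant $U$ with $\EE e^{\theta|U|}<\infty$ for some $\theta>0$. For the Euclidean distance, $\MDcor\to0$ if and only if $\log(pq)=o(n)$.
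\end{corollary}

\section{Conclusion}

A single symmetry controls both statistics in the absence of marginal dependence. The average vanishes with no further assumption. The maximum vanishes for $pq=o(n^2)$ in general, and for $\log(pq)=o(n)$ under a condition on just one of the vectors. We have not addressed the null approximations and chi-square tests in Theorems~3--5 of \cite{SD}.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Technical Prerequisite}

For an array $g=(g_I)$ indexed by ordered quadruples of distinct indices, let $\av g$ be its average and $\|g\|=\av{g^2}^{1/2}$. Products of arrays are entrywise. Set
\[
a=h(\Un)/\|h(\Un)\|,\qquad b=h(\Vn)/\|h(\Vn)\|,
\]
with $0/0=0$, so that $\|a\|,\|b\|\le1$.

\begin{lemma}\label{lem:cos}
$\av{h(\Un)h(\Vn)}=4\,\Dcov(\Un,\Vn)$. Consequently $\Dcor(\Un,\Vn)=\av{ab}$.
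\end{lemma}

\begin{proof}
Let $A=\mathbf C^{\Un}$ and $B=\mathbf C^{\Vn}$. The centering terms cancel in a contrast, so we may compute the contrasts from $A$ and $B$. After relabeling, the four terms of $h_I(\Un)$ contribute equally:
\[
\sum_Ih_I(\Un)h_I(\Vn)=4\sum_IA_{ik}(B_{ik}-B_{il}-B_{jk}+B_{jl}).
\]
Since $B$ has zero diagonal and zero row sums, summing the bracket over $j,l$ gives
\[
\{(n-2)(n-3)+2(n-3)+2\}B_{ik}=(n-1)(n-2)B_{ik}.
\]
Divide by $n(n-1)(n-2)(n-3)$.
\end{proof}

Let $m=\lfloor n/4\rfloor$ and fix disjoint quadruples $I_1,\ldots,I_m$. Then $\av g$ is the average of $m^{-1}\sum_rg_{\pi(I_r)}$ over all permutations $\pi$ of the indices. If these permutations preserve the law of $g$, Jensen's inequality gives
\begin{equation}\label{eq:block}
\EE\,\phi(\av g)\le\EE\,\phi\Big(\frac1m\sum_{r=1}^mg_{I_r}\Big)\qquad\text{for every convex }\phi\ge0.
\end{equation}

\begin{lemma}
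Let $\Un$ and $\Vn$ be independent i.i.d.\ samples. For $K,\epsilon>0$ and $\tau_K(\Un)=\|a\,1\{|a|>K\}\|$,
\begin{gather}
\EE\{\Dcor(\Un,\Vn)^2\}\le64/n^2,\label{eq:second}\\
\PP\{|\Dcor(\Un,\Vn)|>\tau_K(\Un)+\epsilon\}\le2e^{-m\epsilon^2/(2K^2)}.\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
Let $I=(i,j,k,l)$. Exchanging $u_i$ and $u_j$ preserves the law of $(\Un,\Vn)$ and the value of $\|h(\Un)\|$. It changes the sign of $a_I$, and it fixes $a_J$ whenever $J$ avoids $\{i,j\}$. The same is true for $k,l$.

Hence $\EE a_Ia_J=0$ unless $J$ meets both $\{i,j\}$ and $\{k,l\}$. The proportion of such $J$ is at most $4\cdot\frac{4\cdot3}{n(n-1)}\le64/n^2$. By exchangeability $\EE a_I^2=\EE\|a\|^2\le1$, and likewise for $b$, so $|\EE a_Ia_J|$ and $|\EE b_Ib_J|$ are at most $1$. Since $\EE(\av{ab}^2)$ is the average of $(\EE a_Ia_J)(\EE b_Ib_J)$ over $I,J$, this proves \eqref{eq:second}.

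Next let $\xi=ab\,1\{|a|\le K\}$. Then $\|\xi\|\le K$, and $|\av{ab}-\av\xi|\le\tau_K(\Un)$ by Cauchy--Schwarz. An exchange within $I_r$ changes the sign of $\xi_{I_r}$ and leaves the other blocks alone. Applying \eqref{eq:block} and then averaging over these signs gives, for real $\lambda$,
\[
\EE e^{m\av{\lambda\xi-\lambda^2\xi^2/2}}
\le\EE\prod_{r}e^{\lambda\xi_{I_r}-\lambda^2\xi_{I_r}^2/2}
=\EE\prod_{r}\cosh(\lambda\xi_{I_r})\,e^{-\lambda^2\xi_{I_r}^2/2}\le1.
\]
Thus $\EE e^{m\lambda\av\xi}\le e^{m\lambda^2K^2/2}$, and Markov's inequality with $\lambda=\pm\epsilon/K^2$ proves \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}

By convexity and \eqref{eq:second}, $\EE(\ADcor^2)\le64/n^2$. This is summable, which gives almost sure convergence. Bounding a maximum of squares by their sum gives $\EE(\MDcor^2)\le64pq/n^2$, which proves (a).

For (b) and (c), fix $\epsilon>0$. By \eqref{eq:tail} and a union bound,
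\[
\PP(|\MDcor|>2\epsilon)\le2pq\,e^{-m\epsilon^2/(2K^2)}+\sum_{s=1}^p\PP\{\tau_K(\Xn^s)>\epsilon\}.
\]
The first term tends to zero for every fixed $K$. It remains to choose $K$ so that the sum does too. A coordinate with $\sigma=0$ has $\tau_K=0$ almost surely. For any other coordinate, divide $h=h(\Xn^s)$ and $w$ by $\sigma$. This preserves $a$ and \eqref{eq:env}, and makes $\EE h_I^2=4$. Since $|a|\le|h|$ when $\|h\|\ge1$,
\begin{equation}\label{eq:two}
\PP\{\tau_K(\Xn^s)>\epsilon\}\le\PP(\|h\|<1)+\PP(\|h\,1\{|h|>K\}\|>\epsilon).
\end{equation}

\emph{Case (b).} Choose $K$ with $\EE h_I^21\{|h_I|>K\}<\epsilon^2$ for each of the finitely many coordinates. For $g=h^2$ and $g=h^21\{|h|>K\}$, apply \eqref{eq:block} with $\phi(x)=|x-\EE g_I|$. The $L^1$ law of large numbers gives $\av g\to\EE g_I$, so both terms in \eqref{eq:two} tend to zero.

\emph{Case (c).} Since $\log p=o(n)$, it suffices to show that both terms are exponentially small in $n$, uniformly in $s$. We have $\EE e^{w_i/L}\le2$, so \eqref{eq:env} gives $\EE h_I^4\le M$ for a constant $M$ depending only on $L$. Markov's inequality, \eqref{eq:block} and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yield, with $\lambda=2/M$,
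\[
\PP(\|h\|<1)\le\big(e^\lambda\,\EE e^{-\lambda h_I^2}\big)^m\le e^{m(-3\lambda+\lambda^2M/2)}=e^{-4m/M}.
\]
For the second term, let $z_i=w_i1\{w_i>K/4\}$, with sample mean $\bar z$. If $|h_I|>K$, then \eqref{eq:env} bounds $|h_I|$ by both $4(z_i+z_j)$ and $4(z_k+z_l)$. The average of $z_iz_k$ over $i\ne k$ is at most $\bar z^2$, so
\[
\|h\,1\{|h|>K\}\|\le8\bar z.
\]
Choose $K$, depending only on $L$ and $\epsilon$, so that $\EE e^{z_i/(2L)}\le1+2e^{-K/(8L)}\le e^{\epsilon/(32L)}$. Markov's inequality then gives
\[
\PP(8\bar z>\epsilon)\le e^{-n\epsilon/(16L)}e^{n\epsilon/(32L)}=e^{-n\epsilon/(32L)}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm2}}\label{sec:sharp}

Let $\mathbf e$ be a sample consisting of two ones and $n-2$ zeros. Then $h_I(\mathbf e)=-2(e_i-e_j)(e_k-e_l)$, so
\begin{equation}\label{eq:e}
\|h(\mathbf e)\|^2=\frac{32}{n(n-1)}.
\end{equation}

\emph{(a)} There are $N=\binom n2$ such samples. Each has probability $\theta=(2/n)^2(1-2/n)^{n-2}$, and $N\theta\to2e^{-2}$. Let $Z$ count the pairs $(s,t)$ for which $\Xn^s$ and $\Yn^t$ are equal and of this form. By \eqref{eq:e}, $Z>0$ implies $\MDcor=1$.

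The mean $\mu=\EE Z=pqN\theta^2$ stays away from zero along a subsequence. Two distinct pairs are both counted with probability $N\theta^3$ if they share a coordinate, and $N^2\theta^4\le N\theta^3$ otherwise. Thus $\EE Z^2\le\mu+\mu^2/(N\theta)$, and
\[
\PP(Z>0)\ge\frac{\mu^2}{\EE Z^2}\ge\Big(\frac1\mu+\frac1{N\theta}\Big)^{-1}
\]
stays away from zero along the same subsequence.

\emph{(b)} After passing to a subsequence and possibly exchanging $X$ and $Y$, we have $p\ge e^{2cn}$ for some $c\in(0,1)$. Let $f$ and $g$ be centered indicators of sets with probability strictly between $0$ and $1$ under $F$ and $G$, respectively. The law $H$ with density $1+cf(x)g(y)$ relative to $F\times G$ is dependent and has marginals $F$ and $G$.

We use rejection sampling. Given the data, mark each $s$ independently with probability
\[
\prod_{i=1}^n\frac{1+cf(x_i^s)g(y_i^1)}{1+c}.
\]
Given only $\Yn^1$, the marks are independent and each has probability $(1+c)^{-n}\ge e^{-cn}$, whatever the value of $\Yn^1$. So some $s$ is marked with probability tending to one. Conditionally on $s$ being the first marked index, $(\Xn^s,\Yn^1)$ is an i.i.d.\ sample from $H$. Its distance correlation converges to a positive constant by the classical fact in Section~2, and it is a lower bound for $\MDcor$.

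\emph{(c)} By scaling and reflection, assume $\EE U^2=1$ and $\EE e^{\theta U}=\infty$ for all $\theta>0$. Then $\PP(U>10n)=e^{-o(n)}$ along a subsequence, since otherwise the right tail would decay exponentially. Call a sample $\Un$ \emph{spiked} if $u_1,u_2>10n$ and $\sum_{i\ge3}u_i^2\le2n$. By Markov's inequality, this has probability $\rho_n\ge\frac12\PP(U>10n)^2$.

Take $p=q=\lceil n/\rho_n\rceil$ along the subsequence and $p=q=1$ elsewhere, so that $\log(pq)=o(n)$. Along the subsequence, with probability at least $1-2e^{-n}$, some $\Xn^s$ and some $\Yn^t$ are spiked.

For a spiked $\Un$, put $\Un'=(u_1,u_2,0,\ldots,0)$ and $\mathbf e=(1,1,0,\ldots,0)$. Lowering the largest entry of $\Un'$ to the second largest changes all distances to that entry by the same amount, which changes no contrast. Hence $h(\Un')=\min(u_1,u_2)\,h(\mathbf e)$, whose norm exceeds $50$ by \eqref{eq:e}. On the other hand, $|h_I(\Un)-h_I(\Un')|\le2\sum_{i\in I}|u_i-u_i'|$, so Minkowski's inequality gives
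\[
\|h(\Un)-h(\Un')\|\le8\Big(\frac1n\sum_{i\ge3}u_i^2\Big)^{1/2}<12.
\]
The angle between $h(\Un)$ and $h(\mathbf e)$ is therefore less than $\pi/6$. By Lemma~\ref{lem:cos}, any two spiked samples have distance correlation greater than $\cos(\pi/3)=1/2$. Thus $\PP(\MDcor>1/2)\to1$ along the subsequence.\qed

\end{document}
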